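# Exact Selective Inference for the Lasso without Sign Conditioning via Residual Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective $p$-values for the lasso are usually conditioned on the selected variables and on their signs. The signs are included for computational reasons, and they cost power. Without them, the selection event for a model of size $m$ is a union of $2^m$ polyhedra. Known exact methods either list these polyhedra or trace a solution path that can be exponentially long.

We prove that a line meets only $O(\kappa m^{5/4})$ of the polyhedra, where $\kappa$ is at most the condition number of the selected columns. A bisection algorithm finds all of them with $O(\kappa m^{5/4})$ lasso fits, which gives the exact truncation set for every response and penalty. A second bound holds for arbitrarily ill-conditioned designs, and for the graph fused lasso we obtain polynomial time unconditionally. In contrast, path tracing takes exponential time with high probability on a design with $\kappa\le2$ and Gaussian noise. Polynomial dependence on $\kappa$ is necessary under the exponential time hypothesis. On unrestricted inputs the $p$-value is NP-hard to approximate, and no efficient valid test matches its conditional power unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

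## 1 Introduction

An analyst who selects variables with the lasso usually wants to test their coefficients afterwards. Classical tests fail here, because the same response chose the hypotheses. Selective inference restores validity by working with the law of the data given the selected model. In the Gaussian model with unrestricted mean, the optimal unbiased tests are based on a normal law truncated to a subset of one line (Fithian, Sun and Taylor, 2014). The computational task is to find that subset.

Lee, Sun, Sun and Taylor (2016) showed that the lasso selects a given model with given signs on a polyhedron. Conditioning on the model alone thus involves one polyhedron per sign vector, and for large models they recommend conditioning on the signs too. The resulting confidence intervals have infinite expected length (Kivaranovic and Leeb, 2021). Later work recovers power by changing the target or the selection event (Liu, Markovic and Tibshirani, 2018), or by randomizing the response (Tian and Taylor, 2018).

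The closest work is that of Le Duy and Takeuchi (2021, 2022), who keep the original problem and trace the lasso solution along the line by parametric programming. This line search has been accelerated by early stopping (Shiraishi et al., 2024) and extended to entire pipelines (Miyata et al., 2026). It is fast in experiments, but lasso paths can have exponentially many pieces (Mairal and Yu, 2012).

The complexity of conditioning on the model alone has therefore remained open. To our knowledge, there was neither a polynomial bound nor a hardness result. We prove both. The algorithm rests on the fact that **a change of support can be arbitrarily cheap, whereas a change of sign moves the residual by a definite amount**. We bound the total distance that the residual can travel, and never enumerate the intermediate supports.

**Contributions.**

1. **Exact algorithm.** The whole truncation set is computed with at most $14\kappa m^{5/4}$ lasso fits on the selected columns (Theorem 3).
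2. **Arbitrary designs.** At the usual penalty level, $O(\sqrt m)$ fits give the $p$-value of a true null to any fixed accuracy with high probability, whatever $\kappa$ is (Corollary 4).
3. **Graph fused lasso.** Conditioning on just the two tested clusters takes polynomial time on every graph (Proposition 6).
4. **Cost of the line search.** The number of pieces can be exponential with high probability under Gaussian noise, even when $\kappa\le2$ (Theorem 7).
5. **Hardness.** On unrestricted inputs, a loss of conditional power is computationally unavoidable (Theorem 8).

Several ingredients are classical. The lasso residual is a projection (Tibshirani and Taylor, 2012), and the firm nonexpansiveness of this projection underlies safe screening rules (Wang, Wonka and Ye, 2015). Our count of bisections parallels the analysis of sandwich approximations to convex functions (Rote, 1992). The example in Theorem 7 uses the folding idea of Klee and Minty (1972), in the tent-map form familiar from Telgarsky (2016).

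## 2 Setup and selective test

**Model.** Let $y\sim N(\mu,\sigma^2I_n)$ with $\sigma$ known. The design $X\in\mathbb R^{n\times d}$ and the penalty $\lambda>0$ are fixed. The lasso minimizes
$$\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1 .$$
We say that it *selects* $M$ if $X_M$ has full column rank, a solution $\beta$ has support $M$, and $|X_j^\top(y-X\beta)|<\lambda$ for all $j\notin M$. The solution is then unique. If the columns are in general position, some model is selected almost surely (Tibshirani, 2013). For nonempty $M$, put
$$m=|M|,\qquad H=(X_M^\top X_M)^{-1},\qquad L=\max_{j\in M}\|X_j\|,\qquad \kappa=L\,\|H\|_{\rm op}^{1/2}.$$
The number $\kappa$ lies between $1$ and the condition number of $X_M$.

**Selection event.** For $s\in\{\pm1\}^M$, let $\beta^s(y)=H(X_M^\top y-\lambda s)$. By the optimality conditions, $M$ is selected exactly on the disjoint union of the polyhedra
$$P_s=\big\{y:\ s_j\beta^s_j(y)>0\ \ (j\in M),\quad |X_j^\top(y-X_M\beta^s(y))|<\lambda\ \ (j\notin M)\big\}\tag{1}$$
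(Lee et al., 2016).

**Contrast and path.** The target is $\theta=\eta^\top\mu$ for a unit vector $\eta$ determined by $M$. For the $j$th coefficient of the selected model, $\eta$ is a positive multiple of $X_MHe_j$. Write $T=\eta^\top y$, $z=y-T\eta$ and $y(t)=z+t\eta$. The truncation set is
$$S=\bigcup_{s\in\{\pm1\}^M}I_s,\qquad I_s=\{t:y(t)\in P_s\}.$$
Each $I_s$ is an open interval, possibly empty. Given $s$, it is read off from (1).

**Selective $p$-value.** Write $N_\theta$ for the law $N(\theta,\sigma^2)$. Given $z$ and the selection of $M$, the statistic $T$ has law $N_\theta$ truncated to $S$. Hence the *model-only $p$-value*
$$p=\frac{N_{\theta_0}(S\cap[T,\infty))}{N_{\theta_0}(S)}\tag{2}$$
is conditionally uniform when $\theta=\theta_0$. Two-sided tests and confidence intervals use the same set $S$. It remains to find the signs $s$ for which $I_s$ is nonempty.

| Method | Conditions on | Work |
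|---|---|---|
| Single polyhedron | model and signs | one polyhedron |
| Enumeration | model | $2^m$ polyhedra |
| Line search | model | can be $2^{m-1}$ pieces with $\kappa\le2$ |
| Algorithm 1 | model | at most $14\kappa m^{5/4}$ fits |

*Table 1: Exact methods for inference after the lasso.*

## 3 The tractable regimes

We follow the lasso that is allowed to use only the selected columns.

**Definition 1 (Restricted fit).** Let $\beta(t)$ be the lasso solution with design $X_M$ and response $y(t)$. Its subgradient, projected residual and score are
$$u(t)=\lambda^{-1}X_M^\top\big(y(t)-X_M\beta(t)\big),\qquad r(t)=\lambda X_MHu(t),\qquad g(t)=\eta^\top r(t).$$
A *fit* is the computation of these quantities at one value of $t$.

We always have $u(t)\in[-1,1]^M$, and $u(t)=s$ on $I_s$.

**Lemma 2 (The score controls the residual).** The score is nondecreasing, and for all $t,t'$,
$$\frac{\lambda^2}{L^2}\|u(t)-u(t')\|_\infty^2\ \le\ \|r(t)-r(t')\|^2\ \le\ (t-t')\big(g(t)-g(t')\big)\ \le\ (t-t')^2 .$$

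**Theorem 3 (Sign polyhedra on a line).** Let $X$, $\lambda$, $z$ and the unit vector $\eta$ be arbitrary, with $X_M$ of full column rank.

(a) At most $1+\sqrt2\,\kappa m^{5/4}$ of the intervals $I_s$ are nonempty. Algorithm 1 computes $S$ exactly with at most $14\kappa m^{5/4}$ fits. For a rational design, penalty and line, its running time is $\kappa$ times a polynomial in the input length.

(b) At most $1+L|J|/(2\lambda)$ of the intervals meet a given compact interval $J$. Algorithm 1 computes $S\cap J$ exactly with at most $2+4L|J|/\lambda$ fits.

Part (a) does not involve $\lambda$, $\sigma$, the response or the unselected columns. Part (b) does not involve $\kappa$ or any dimension. Together with Gaussian tail bounds, part (b) handles ill-conditioned designs.

**Corollary 4 (Arbitrary designs).** Let $\varepsilon,\delta\in(0,1)$ and $\Delta=|\theta-\theta_0|/\sigma$. There is an algorithm that always returns (2) to within $\varepsilon$. With probability at least $1-\delta$ over $y$, it uses at most
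$$2+16\,\frac{\sigma L}{\lambda}\sqrt{\Delta^2+m\log(4d)+\log\frac1{\varepsilon\delta}}$$
fits.

For the customary choice $\lambda\ge\sigma L\sqrt{2\log d}$, with $d\ge2$, this is $O\big(\Delta+\sqrt{m+\log(1/\varepsilon\delta)}\big)$. The supplement contains complete proofs of all statements.

**Remark 5 (Size of $\kappa$).** If $X$ has full column rank, $\kappa$ is at most its condition number. If $X$ is a restricted isometry of order $m$ with constant $1/2$, then $\kappa\le\sqrt3$. The analyst can also compute $\kappa$ from the selected columns before starting.

## 4 A bisection algorithm for the truncation set

### 4.1 The lasso

Put $b=HX_M^\top z$ and $c=HX_M^\top\eta$. Definition 1 gives
$$\beta(t)=b+tc-\lambda Hu(t),\qquad g(t)=\lambda c^\top u(t).\tag{3}$$
Let $h_j=\sum_l|H_{jl}|$. When $c_j\ne0$, the sign of $\beta_j(t)$ is known outside the window
$$W_j=\{t:\ |b_j+tc_j|\le\lambda h_j\}.$$
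Define the *cost* of an interval $J=[t_-,t_+]$ by
$$A(J)=\frac L\lambda\sqrt{(t_+-t_-)\big(g(t_+)-g(t_-)\big)} .$$
It is available from the fits at the two endpoints.

> **Algorithm 1: Residual bisection**
>
> **Input:** $X$, $\lambda$, $M$, the line $y(t)$, and optionally a compact interval $J$.
>
> 1. If $J$ is given, take its endpoints as the initial probes. Otherwise take the endpoints of all windows $W_j$, or any single point if $c=0$. Compute the fit at each probe.
> 2. While two consecutive probes bound an interval of cost at least $1$, add its midpoint as a probe and compute the fit there.
> 3. At each probe $t$ where $u(t)$ has no zero entry, set $s=\operatorname{sign}u(t)$ and compute $I_s$ from (1).
> 4. Return the union of these intervals, intersected with $J$ if it was given.

A probe does not have to land in $I_s$ to discover it. It only has to be close enough for $u$ to round to $s$. Arbitrarily short intervals are therefore found exactly.

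*Proof sketch for Theorem 3.* On an interval of cost below $1$, each coordinate of $u$ moves by less than $1$, so rounding misses no sign vector. An interval of cost $A$ needs at most $4A$ bisections. The window $W_j$ has length $2\lambda h_j/|c_j|$, while coordinate $j$ changes the score by at most $2\lambda|c_j|$. The cost multiplies length by change in score, so $|c_j|$ cancels. Summing over the windows gives part (a). ∎

### 4.2 The graph fused lasso

Let $D$ be the signed edge–vertex incidence matrix of a graph on $\{1,\dots,n\}$. The graph fused lasso minimizes $\frac12\|y-\beta\|^2+\lambda\|D\beta\|_1$. Its *clusters* are the connected components that remain after deleting the edges whose endpoints have different fitted values.

Hyun, G'Sell and Tibshirani (2018) test a difference of cluster means by conditioning on the steps of a path algorithm. Chen, Jewell and Witten (2023) condition only on the two tested clusters, for the estimator after a fixed number of steps, and use a line search. We treat the latter conditioning event at fixed $\lambda$.

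**Proposition 6 (Two-cluster conditioning).** Let $C_1,C_2$ be observed clusters, with edge boundaries $\partial C_1,\partial C_2$, and let $\eta\propto\mathbf 1_{C_1}/|C_1|-\mathbf 1_{C_2}/|C_2|$. The set of $t$ for which $C_1$ and $C_2$ are both clusters at $y(t)$ is a union of at most
$$(|\partial C_1|+1)(|\partial C_2|+1)$$
open intervals. It is computed exactly by at most that many convex quadratic programs, hence in polynomial time.

*Proof sketch.* The residuals in a cluster sum to an integer multiple of $\lambda$. The score therefore takes few values on the truncation set, and each value determines the whole residual. ∎

The complete graph gives one-dimensional convex clustering, for which Bachoc, Maugis-Rabusseau and Neuvial (2023) developed a polyhedral test.

### 4.3 Direct extensions

**Known covariance.** If $y\sim N(\mu,\Sigma)$ with $\Sigma$ known, the selective line has direction $\Sigma\eta$. Theorem 3 covers it, since it holds for every line.

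**Elastic net.** Adding $\frac{\lambda_2}2\|\beta\|^2$ to the objective appends $\sqrt{\lambda_2}\,I$ to the design and zeros to the response. The augmented problem has $\kappa^2\le1+L^2/\lambda_2$, however collinear $X$ is.

**Trend filtering.** If a penalty matrix $D$ has full row rank and the design is the identity, then $D\beta$ solves a lasso with design $D^+$. Differences of order $k$ give $\kappa\le n^k$, so every fixed order takes polynomial time.

## 5 Lower bounds

### 5.1 Cost of the line search

The known long lasso paths use finely tuned responses, so one might expect noise to shorten the path. The next result shows that noise need not help.

**Theorem 7 (Exponentially many pieces under Gaussian noise).** For every $n\ge2$ there is an $n\times(2n-1)$ design with column norms in $[4/5,6/5]$ that has the following property. Let $\mu=3\lambda\mathbf 1$ and $\lambda\ge4\sigma\sqrt{\log n}$. With probability at least $1-1/n$:

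1. The lasso selects a fixed model with $m=n$ and $\kappa\le2$.
2. For the test of its first coefficient, $T$ lies in $J=[-4\lambda,4\lambda]$.
3. At least $2^{n-1}$ different models are selected at the points $y(t)$, $t\in J$.

A line search across $J$ visits all these models. Algorithm 1 computes $S\cap J$ with at most $40$ fits.

### 5.2 Hardness on unrestricted inputs

A *polynomial-time test* is a randomized algorithm that receives rational $X,\lambda,\sigma$, a model $M$ and an index $j\in M$. It may read binary digits of $y$, and it halts in time polynomial in the length of its rational input. It is *valid* if its rejection probability, given that $M$ is selected, is at most $0.05$ whenever the $j$th coefficient of $X_M^+\mu$ is zero. Its *conditional power* is the same probability at other values of $\mu$.

**Theorem 8 (Hardness).** The following hold for the null hypothesis that one selected coefficient is zero, even if all column norms are within $10\%$ of a common value.

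(a) Given a rational $y$, it is NP-hard to distinguish $p<0.01$ from $p>0.99$.

(b) Under the exponential time hypothesis, there is $c_0>0$ such that this cannot be done in time $\kappa^{c_0}$, or in time $2^{c_0m}$, times a polynomial in the input length.

(c) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no valid polynomial-time test has conditional power at least $0.1$ whenever the test $\{p\le0.05\}$ has conditional power at least $0.99$.

Here the exponential time hypothesis states that, for some $c_1>0$, 3-SAT on $k$ variables cannot be decided in time $2^{c_1k}$ times a polynomial (Impagliazzo and Paturi, 2001).

## 6 Discussion

**Conditioning and power.** Sign conditioning is computationally unnecessary when the selected columns are polynomially conditioned. It is also unnecessary, up to any prescribed accuracy, when $\sigma L/\lambda$ and $\Delta$ are polynomially bounded. Theorem 8(c) shows that some such restriction is needed for every valid test, however it is constructed.

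**Assumptions and limitations.** The penalty is fixed in advance and the noise scale is known. The guarantees concern exact arithmetic, and no numerical experiments are reported. We do not claim that the exponents in $\kappa m^{5/4}$ are optimal. In Theorem 8(c) the model is selected with very small probability, so that statement concerns conditional power and not power averaged over models.

## 7 Conclusion

Only $O(\kappa m^{5/4})$ of the lasso's $2^m$ sign polyhedra meet any line, and bisection on a monotone score finds them all. Exact inference given the selected model alone therefore takes time polynomial in the input length and in $\kappa$. The line search has no such guarantee, and under the exponential time hypothesis the dependence on $\kappa$ cannot be made subpolynomial.

---

# Supplementary Material

## S1 Complete Proofs

### S1.1 Proof of Lemma 2

Let $K=\{r\in\operatorname{col}(X_M):\|X_M^\top r\|_\infty\le\lambda\}$. Since $X_M^\top r(t)=\lambda u(t)$, we have $r(t)\in K$. The same identity and Cauchy–Schwarz give the first inequality of the lemma.

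The vector $y(t)-r(t)-X_M\beta(t)$ is orthogonal to $\operatorname{col}(X_M)$, and $u(t)^\top\beta(t)=\|\beta(t)\|_1$. So for every $r'\in K$,
$$\langle y(t)-r(t),\,r'-r(t)\rangle=\beta(t)^\top X_M^\top r'-\lambda\|\beta(t)\|_1\le0 .$$
Take $r'=r(t')$, exchange $t$ and $t'$, and add the two inequalities. This gives
$$\|r(t)-r(t')\|^2\le\langle y(t)-y(t'),\,r(t)-r(t')\rangle=(t-t')\big(g(t)-g(t')\big).$$
In particular $g$ is nondecreasing. Combining the display with $|g(t)-g(t')|\le\|r(t)-r(t')\|$ gives $|g(t)-g(t')|\le|t-t'|$, which is the last inequality. ∎

### S1.2 Proof of Theorem 3

We first record three facts about an interval $J=[t_-,t_+]$.

**Rounding.** By Lemma 2 and the monotonicity of $g$,
$$\|u(t)-u(t')\|_\infty\le A(J)\qquad(t,t'\in J).\tag{S1}$$
If $t\in I_s$, the full lasso solution also solves the restricted problem, so $u(t)=s$. Hence if $A(J)<1$ and $I_s$ meets $J$, then $\operatorname{sign}u(t_-)=s$.

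**Variation.** If $J$ is divided into intervals $J_i$, Cauchy–Schwarz gives $\sum_iA(J_i)\le A(J)$. By (S1), the total variation of $u$ on $J$, measured in the norm $\|\cdot\|_\infty$, is therefore at most $A(J)$.

**Number of bisections.** The $2^\ell$ dyadic subintervals of $J$ at depth $\ell$ have squared costs summing to $2^{-\ell}A(J)^2$. At most $\min\{2^\ell,2^{-\ell}A(J)^2\}$ of them have cost at least $1$. So the number of midpoints added inside $J$ is at most
$$\sum_{\ell\ge0:\,2^\ell\le A(J)}2^\ell+\sum_{\ell\ge0:\,2^\ell>A(J)}2^{-\ell}A(J)^2\ \le\ 4A(J).\tag{S2}$$

*Part (b).* Lemma 2 gives $A(J)\le L|J|/\lambda$, so (S2) bounds the number of fits. When the algorithm stops, all intervals between consecutive probes have cost below $1$. By the rounding property, every $I_s$ that meets $J$ is found. Every returned interval lies in $S$, because it is computed from (1). Finally, distinct sign vectors are at distance $2$ in $\|\cdot\|_\infty$. If $N$ intervals meet $J$, the variation bound gives $2(N-1)\le A(J)$.

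*Part (a).* If $c=0$, then $g$ is constant by (3). So $u$ is constant by Lemma 2, and one fit suffices.

Otherwise, let $\tau_1<\dots<\tau_q$ be the window endpoints, where $q\le2m$, and put $J_i=[\tau_i,\tau_{i+1}]$. Suppose $c_j\ne0$ and $t\notin W_j$. Then
$$|\lambda(Hu(t))_j|\le\lambda h_j<|b_j+tc_j| .$$
By (3), $\beta_j(t)$ is nonzero and $u_j(t)=\operatorname{sign}(b_j+tc_j)$. Since $u$ is continuous, $u_j$ is constant on each of the two closed half-lines adjoining $W_j$.

Coordinates with $c_j=0$ do not contribute to $g=\lambda c^\top u$. Thus $g$ is constant on $(-\infty,\tau_1]$ and on $[\tau_q,\infty)$. By Lemma 2, so is the whole vector $u$. The probes $\tau_1$ and $\tau_q$ therefore find any $I_s$ that meets these half-lines, and the rounding property covers the rest of the line. This proves correctness.

Each $J_i$ is either contained in $W_j$ or has interior disjoint from it. Hence
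$$g(\tau_{i+1})-g(\tau_i)\le2\lambda\sum_{j:\,c_j\ne0,\ J_i\subseteq W_j}|c_j| .$$
Multiply by $L^2|J_i|/\lambda^2$ and sum over $i$. Since $|c_j|\,|W_j|=2\lambda h_j$, we obtain
$$\sum_iA(J_i)^2\le\frac{2L^2}\lambda\sum_{j:\,c_j\ne0}|c_j|\,|W_j|\le4L^2\sum_{j,l}|H_{jl}| .$$
Now $\sum_{j,l}|H_{jl}|\le m\|H\|_F\le m^{3/2}\|H\|_{\rm op}$, and there are fewer than $2m$ intervals $J_i$. By Cauchy–Schwarz,
$$\sum_iA(J_i)\le2\sqrt2\,\kappa m^{5/4}.\tag{S3}$$
This bounds the total variation of $u$ on $\mathbb R$, so at most $1+\sqrt2\,\kappa m^{5/4}$ intervals $I_s$ are nonempty. By (S2), the number of fits is at most
$$2m+8\sqrt2\,\kappa m^{5/4}\le14\kappa m^{5/4}.$$

*Bit complexity.* We have
$$A(J)^2=\frac{L^2}{\lambda^2}\,\langle y(t_+)-y(t_-),\,r(t_+)-r(t_-)\rangle .$$
So the algorithm is unchanged by an affine reparametrization of the line, and it needs neither a unit direction nor square roots. An interval at depth $\ell$ inside $J_i$ is split only if $2^\ell\le A(J_i)^2$. By (S3), all probes have polynomial bit length. Each fit is a convex quadratic program with rational data, and such programs are solvable exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980). ∎

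### S1.3 Proof of Corollary 4

Let $\hat s$ be the observed sign vector, and put
$$\pi=N_{\theta_0}(I_{\hat s}),\qquad R=\sqrt{2\log\frac1{\varepsilon\pi}},\qquad J=[\theta_0-R\sigma,\ \theta_0+R\sigma].$$
Then $N_{\theta_0}(J^c)\le e^{-R^2/2}=\varepsilon\pi\le\varepsilon N_{\theta_0}(S)$. The truncations of $N_{\theta_0}$ to $S$ and to $S\cap J$ are thus within $\varepsilon$ in total variation. We evaluate (2) with $S\cap J$ in place of $S$. By Theorem 3(b), this takes at most $2+8\sigma LR/\lambda$ fits.

It remains to bound $R$. For a fixed pair $(M,s)$, the statistic $T\sim N_\theta$ is independent of $z$, and $I_s$ is a function of $z$. So for $x>0$,
$$\mathbb P\big(y\in P_s,\ N_\theta(I_s)\le x\big)=\mathbb E\big[N_\theta(I_s)\,\mathbf 1\{N_\theta(I_s)\le x\}\big]\le x .$$
There are at most $(2d)^m$ pairs with $|M|=m$. Take $x=\delta(4d)^{-m}$ and sum over all pairs with $m\ge1$. With probability at least $1-\delta$, the selected pair satisfies $N_\theta(I_{\hat s})\ge\delta(4d)^{-m}$.

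The likelihood ratio $dN_\theta/dN_{\theta_0}$ has second moment $e^{\Delta^2}$ under $N_{\theta_0}$. By Cauchy–Schwarz, $N_\theta(I_{\hat s})^2\le\pi e^{\Delta^2}$. Therefore
$$R^2\le2\log\frac1\varepsilon+2\Delta^2+4m\log(4d)+4\log\frac1\delta ,$$
which gives the stated bound. ∎

### S1.4 Proof of Proposition 6

Let $K=\{\lambda D^\top u:\|u\|_\infty\le1\}$, whose support function is $\lambda\|D\beta\|_1$. For $r=\lambda D^\top u\in K$ with $\|u\|_\infty\le1$, the vector $\beta=y(t)-r$ is the solution if and only if
$$u_e(D\beta)_e=|(D\beta)_e|\quad\text{for every edge }e.\tag{S4}$$
Equivalently, $r$ is the projection $r(t)$ of $y(t)$ onto $K$.

Suppose $C$ is a cluster at $y(t)$. Then $(D\beta)_e\ne0$ on $\partial C$, so $u_e=\pm1$ there. Hence
$$\lambda^{-1}\mathbf 1_C^\top r(t)=(D\mathbf 1_C)^\top u\in\{-|\partial C|,\,-|\partial C|+2,\dots,|\partial C|\}.$$
Put $\nu=\mathbf 1_{C_1}/|C_1|-\mathbf 1_{C_2}/|C_2|$. On the truncation set, $\nu^\top r(t)$ therefore lies in an explicit set of at most $(|\partial C_1|+1)(|\partial C_2|+1)$ numbers.

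For each such number $\gamma$, minimize $\|y-r\|^2$ over $r\in K$ subject to $\nu^\top r=\gamma$. Skip $\gamma$ if this is infeasible, and otherwise write the minimizer as $r_\gamma=\lambda D^\top u$. On this slice of $K$, the functions $\|y(t)-r\|^2$ and $\|y-r\|^2$ differ by a constant. So $\nu^\top r(t)=\gamma$ implies $r(t)=r_\gamma$.

It follows that the truncation set is the union over $\gamma$ of the sets of $t$ for which $\beta=y(t)-r_\gamma$ has three properties:

- it satisfies (S4);
- it is constant on $C_1$ and on $C_2$;
- $(D\beta)_e\ne0$ for all $e\in\partial C_1\cup\partial C_2$.

The second property does not depend on $t$. Neither does (S4) on edges outside $\partial C_1\cup\partial C_2$, because $(D\nu)_e=0$ there. On a boundary edge, the first and third properties say that $|u_e|=1$ and $u_e(D\beta)_e>0$, which is a strict linear inequality in $t$. Each $\gamma$ thus contributes one explicit open interval, possibly empty. ∎

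### S1.5 Proof of Theorem 7

Rescale $y$, $\mu$ and $\sigma$ so that $\lambda=1$. Index the coordinates by $0,\dots,k$, where $k=n-1$.

**Design.** Put $a_0=0$ and $a_i=1$ for $i\ge1$. The columns are $X_0=e_0$ and, for $1\le i\le k$ and $\omega=\pm1$,
$$X_{i,\omega}=\frac{e_i+\omega e_{i-1}/8}{w_{i,\omega}},\qquad w_{i,\omega}=1+16^{-i}+\frac{\omega a_{i-1}}8\in[0.875,\,1.13].$$
Their norms lie in $[4/5,6/5]$.

**Feasible residuals.** For $x_0\in[-1,1]$, define $x_i=1-2|x_{i-1}|\in[-1,1]$ and $\rho_i=a_i+16^{-i}x_i$. Direct substitution gives
$$X_0^\top\rho=x_0,\qquad X_{i,\omega}^\top\rho=1-\frac{2\cdot16^{-i}\big(|x_{i-1}|-\omega x_{i-1}\big)}{w_{i,\omega}}\in(0,1].$$
Suppose $x_0,\dots,x_{k-1}$ are nonzero, and let $\omega_i=\operatorname{sign}x_{i-1}$. Then $X_{i,\omega}^\top\rho=1$ exactly when $\omega=\omega_i$.

Every pattern $(\omega_i)\in\{\pm1\}^k$ arises from some $x_0\in(-1,1)$. To see this, start from $x_k=0$ and set $x_{i-1}=\omega_i(1-x_i)/2$.

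**Coefficients.** Let $y'$ satisfy $5/2\le y'_i\le17/4$ for $i\ge1$. Set $\gamma_k=y'_k-\rho_k$ and, for $i=k-1,\dots,0$,
$$\gamma_i=y_i'-\rho_i-\omega_{i+1}\gamma_{i+1}/8 .$$
For $i\ge1$ we have $y_i'-\rho_i\in[23/16,53/16]$, so $0<\gamma_i<4$ by downward induction. By construction,
$$y'-\rho=\gamma_0X_0+\sum_{i=1}^k\gamma_iw_{i,\omega_i}X_{i,\omega_i},\qquad|\gamma_0-y'_0|\le\tfrac32 .\tag{S5}$$

**The observed model.** With probability at least $1-ne^{-1/(8\sigma^2)}\ge1-1/n$, we have $y\in[5/2,7/2]^n$. Assume this from now on.

Take $y'=y$ and $x_0=1$. Then $\omega_1=1$, $\omega_i=-1$ for $i\ge2$, and $\gamma_0>0$. By (S5) and the optimality conditions, the lasso selects
$$M=\{0,(1,+),(2,-),\dots,(k,-)\}.$$
The matrix $X_M$ equals $I+E$, where $\|E\|_{\rm op}\le1/8$, times a diagonal matrix with entries at least $1/1.13$. So $\kappa\le(6/5)(8/7)(1.13)<2$.

The contrast for $X_0$ is orthogonal to the other selected columns. It is therefore a positive multiple of
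$$v=(1,-8^{-1},\dots,-8^{-k}),$$
and $0<T\le7/2$.

**Models along the line.** Fix any pattern $(\omega_i)$ and a corresponding $x_0\in(-1,1)$. For $0\le\alpha\le6$, the response $y'=y-\alpha v$ satisfies $5/2\le y_i'\le17/4$ for $i\ge1$. By (S5), $\gamma_0$ is positive at $\alpha=0$ and negative at $\alpha=6$. It is continuous in $\alpha$, so it vanishes somewhere in between.

At that point, (S5) and $|x_0|<1$ show that the lasso selects $\{(i,\omega_i):1\le i\le k\}$. Also $|y'_0|\le3/2$, so $|\eta^\top y'|\le3/2+17/28<4$. The $2^k$ patterns give $2^k$ different models. ∎

### S1.6 Proof of Theorem 8

Let $\Phi$ be a 3-CNF formula in variables $s_1,\dots,s_k\in\{\pm1\}$, where $+1$ means true. Adding unused variables, we may assume that $k$ is large. All limits below are as $k\to\infty$, uniformly in $\Phi$.

Let $\Psi$ have one more variable $s_0$. Its clauses are $s_0\vee C$ for each clause $C$ of $\Phi$, and $\neg s_0\vee s_i$ for $1\le i\le k$. Its solutions are the all-plus vector and the vectors with $s_0=-1$ that satisfy $\Phi$.

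**Step 1: the design.** Put $q=2^{-10}$. Define a symmetric matrix $Q$, indexed by $0,\dots,k$, by
$$Q_{ii}=\tfrac13(q/4)^i,\qquad Q_{il}=q^i4^{-l}\quad(l<i).$$
For $i\neq l$ we have $Q_{il}/\sqrt{Q_{ii}Q_{ll}}=3\cdot16^{-|i-l|}$, and these ratios sum to at most $2/5$ in each row. So the eigenvalues of $Q$ lie in $[2^{-12k}/5,\,1/2]$.

We can compute a rational matrix $Z=(Z_0,\dots,Z_k)$ with $\operatorname{poly}(k)$ rows and $Z^\top Z=Q^{-1}$. Indeed, take an $LDL^\top$ factorization and write each pivot as a sum of rational squares. This is possible because $a/b=ab/b^2$, and each power of two in the binary expansion of $ab$ is a sum of at most two squares.

In three new coordinates, let $w=2^{6k+5}(1,1,0)$ and $w'=2^{6k+5}(1,0,1)$. Set $\lambda=1$ and $\sigma=2^{-20k}$. The model $M$ consists of the $k+3$ columns
$$X_*=w,\qquad X_{**}=w',\qquad X_0=\frac{Z_0}{100}+0.98\,w-w',\qquad X_i=Z_i+w-w'\quad(1\le i\le k).$$
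For each clause $C$ of $\Psi$, add the column
$$X_C=X_*-\frac1{100}\Big(\sum_{i\in C}\pm X_i+(|C|-1)X_*\Big),$$
where the signs are those of the literals.

We have $\|w\|=\|w'\|=\|w-w'\|$, $\|Z_i\|\le\|w\|/20$ and $|C|\le4$. So all column norms are within $10\%$ of $\|w\|$.

The matrix $X_M$ is $(Z_0/100,Z_1,\dots,Z_k,w,w')$ times a unipotent matrix whose inverse has norm $O(\sqrt k)$. The first factor has smallest singular value at least $1/100$. Hence $\kappa=2^{O(k)}$.

**Step 2: the line.** The vector $\nu=ZQe_0$ lies in $\operatorname{col}(X_M)$. It is orthogonal to every selected column except $X_0$, and $X_0^\top\nu>0$. So it is a positive multiple of the contrast for $X_0$. Also $\|\nu\|^2=1/3$.

In this proof we use the coordinate $t(y)=3\nu^\top y$, whose null law is $N(0,3\sigma^2)$. Define
$$y(t)=t\nu+Z\,(0,q,q^2,\dots,q^k)^\top+B(w+w'),$$
so that $t(y(t))=t$.

The last term adds $B$ to both $\beta^s_*$ and $\beta^s_{**}$. Choose $B$, of polynomial bit length, so large that these two coefficients are positive for every $s$ throughout the ball $\mathcal B$ of radius $1000$ around $y(0)$. Then only polyhedra with $s_*=s_{**}=1$ meet $\mathcal B$.

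Fix a sign vector with $s_*=s_{**}=1$. For any $y$, the residual $r=y-X_M\beta^s(y)$ satisfies $X_M^\top r=s$. If $j$ literals of $C$ are true, then $X_C^\top r=1-(2j-1)/100$. So the constraints in (1) for the unselected columns hold exactly when $s$ satisfies $\Psi$.

Moreover $Z^\top r=\tilde s:=(100s_0+2,s_1,\dots,s_k)^\top$. This gives
$$(\beta_0^s/100,\beta^s_1,\dots,\beta^s_k)^\top=QZ^\top y-Q\tilde s.\tag{S6}$$
The first coordinate of (S6), valid for every $y$, is
$$\frac{\beta_0^s}{100}=\frac{t(y)-\tilde s_0}3-\sum_{l\ge1}q^ls_l.\tag{S7}$$
At $y=y(t)$, the other coordinates are
$$q^{-i}\beta_i^s=t-\tilde s_0+1-\sum_{1\le l<i}4^{-l}s_l-4^{-i}\Big(\frac{s_i}3+\sum_{l>i}q^{l-i}s_l\Big).\tag{S8}$$

**Step 3: the intervals.** There are two kinds of feasible sign vector.

*The all-plus vector.* By (S7), its polyhedron $P_+$ lies in $\{t(y)>a\}$, where $a=102+3\sum_{l=1}^kq^l\in(102,102.01)$. For $t>a$, (S8) gives $\beta_i^s\ge q^k/2$ for all $1\le i\le k$. So its interval meets $[-1000,1000]$ in exactly $(a,1000]$.

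*A vector with $s_0=-1$ that satisfies $\Phi$.* Here $\tilde s_0=-98$, so by (S7) its polyhedron lies in $\{t(y)<-97.9\}$. Consider the values of $t$ with
$$\Big|t+99-\sum_{l=1}^k4^{-l}s_l\Big|\le4^{-k-1}.\tag{S9}$$
They form an interval of length $4^{-k}/2$ inside $[-99.5,-98.5]$, on which $\beta_0^s<0$. Since $s_i\sum_{l\ge i}4^{-l}s_l\ge\frac23\,4^{-i}$, (S8) gives
$$s_i\beta_i^s\ge(q/4)^i\Big(\frac23-\frac14-\frac13-\frac1{1023}\Big)\ge\frac{2^{-12k}}{13}\qquad(1\le i\le k).\tag{S10}$$
So the interval (S9) lies in $S$.

**Step 4: parts (a) and (b).** Take the observed response to be $y(a+\sigma^3)$, and let $\psi(t)=e^{-t^2/(6\sigma^2)}$. Note that $\int_x^\infty\psi\le\psi(x)$ for $x\ge1$.

If $\Phi$ is unsatisfiable, then $S\cap[-1000,1000]=(a,1000]$. Since $\psi(a+\sigma^2)\ge e^{-35}\psi(a)$,
$$1-p\le\frac{\sigma^3\psi(a)+\psi(1000)}{\sigma^2\psi(a+\sigma^2)}\longrightarrow0 .$$
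If $\Phi$ is satisfiable, then $S$ contains an interval (S9), and
$$p\le\frac{\psi(102)}{\tfrac12\,4^{-k}\,\psi(100)}\longrightarrow0.\tag{S11}$$
This proves (a). Part (b) follows because $m=k+3$ and $\kappa=2^{O(k)}$.

**Step 5: part (c).** Consider the null mean $\mu_0=y(0)$ and the alternative mean $\mu_1=y(3)$. Under $\mu_j$ we can write $y=y(t)+\zeta$, where $t\sim N(3j,3\sigma^2)$. The vector $\zeta$ is an independent centered Gaussian orthogonal to $\nu$, and its law does not depend on $j$. Let $G_j$ be the law of $y$ under $\mu_j$, conditioned on $t>a$.

*The two laws are close.* Under $G_j$, the variable $x=(t-a)/\sigma^2$ has density proportional to
$$\exp\big(-(a-3j)x/3-\sigma^2x^2/6\big),\qquad x>0.$$
Its law is within $o(1)$, in total variation, of the exponential law with rate $(a-3j)/3$. The exponential density for $j=1$ is at least $1-3/a$ times that for $j=0$. Hence
$$d_{\rm TV}(G_0,G_1)\le3/a+o(1)\le0.03+o(1).\tag{S12}$$

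*They approximate the selective laws.* By (S6), $\zeta$ leaves $\beta_0^s$ unchanged and perturbs each $\beta_i^s$, $1\le i\le k$, by a Gaussian of standard deviation at most $\sigma$. This is negligible compared with the margins $q^k/2$ and (S10). Thus $G_j(P_+)\to1$.

Since $P_+\subseteq\{t>a\}$, the law of $y$ given $P_+$ is within $o(1)$ of $G_j$. Under either mean, $\mathbb P(y\notin\mathcal B)=o(\mathbb P(t>a))$ by Gaussian concentration, because the dimension is $\operatorname{poly}(k)$.

The remaining polyhedra that meet $\mathcal B$ lie in $\{t<-97.9\}$, and there are none if $\Phi$ is unsatisfiable. Under $\mu_1$, this half-space has probability $o(\mathbb P(t>a))$, because $100.9>99.01>a-3$. So the law of $y$ given the selection of $M$ is within $o(1)$ of $G_j$ in two cases: for $j=1$ always, and for $j=0$ when $\Phi$ is unsatisfiable.

*The reduction.* Suppose a test as in (c) exists.

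- If $\Phi$ is unsatisfiable, validity and (S12) bound its rejection probability under $G_1$ by $0.08+o(1)$.
- If $\Phi$ is satisfiable, then with $G_1$-probability tending to one the interval (S9) survives the perturbation $\zeta$, and (S11) holds. The test $\{p\le0.05\}$ thus has conditional power $1-o(1)$ at $\mu_1$. The assumed test therefore rejects under $G_1$ with probability at least $0.1-o(1)$.

The test reads only polynomially many digits of $y$. These digits can be sampled in polynomial time, up to total variation $o(1)$ from their law under $G_1$, using one exponential variable and a Gaussian vector. A constant number of independent runs then decides whether $\Phi$ is satisfiable with error probability at most $1/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
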